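# A critical Lipschitz constant for almost sure prediction in functional autoregressive models with anisotropic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based estimation of the noise density in a functional autoregression relies on the convergence of the *average* prediction error. We study the individual errors. The autoregression function is $L$-Lipschitz with $\|f(x)\|\le r\|x\|+C$, $r<1$. The noise density is proportional to $\exp(-\sum_i|y_i|^{a_i})$, with smallest exponent $a>1$ and largest exponent $b$. For $L\ne1$ we determine the exponent of $\log n$ in the best almost sure rate, and one untuned predictor attains it. When $a<b$, the errors can be made to vanish if $L<r^{-b(a-1)/(b-a)}$. Above this value, every predictor has unbounded errors for some $f$. When $a=b$ there is no such threshold.

## 1 Introduction

Diagnostics for a time series model use residuals in place of the unobserved noise. This raises the question of whether each residual eventually approaches the noise variable that it replaces, or whether this holds only on average.

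For general stationary ergodic processes, no predictor has errors tending to zero almost surely (Bailey [1], Ryabko [11]). Györfi, Morvai and Yakowitz [5] give short proofs, including one for a countable Markov chain. For a Lipschitz regression function with a known Lipschitz bound, Yakowitz et al. [13] obtain strong consistency at fixed points, and uniformly when the support is bounded. An unbounded process, however, keeps reaching places where data are scarce.

For independent samples, this scarcity is measured by the largest nearest-neighbour distance; see Penrose [9] and Hsing and Rootzén [7]. For the density proportional to $e^{-\|x\|^a}$ in dimension at least two, Gupta and Iyer [4] show that it has almost sure order $(\log n)^{1/a-1}\log\log n$. Gao, Hou and Lin [3] study nearest-neighbour radii of dependent samples under a local lower bound on the mass.

We consider the model
$$X_n=f(X_{n-1})+\varepsilon_n,\qquad X_n\in\mathbb R^d, \tag{1.1}$$
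where $f$ is unknown and the $\varepsilon_n$ are i.i.d. with density $p$ and independent of $X_0$. A *predictor* is a sequence of measurable functions $g_n=g_n(X_0,\dots,X_n)$. Its error is
$$\pi_n=g_n-f(X_n),$$
so that the residual $X_{n+1}-g_n$ equals $\varepsilon_{n+1}-\pi_n$.

Hilgert and Portier [6] estimate $p$ from the residuals of a recursive Nadaraya–Watson predictor. Their key step, Corollary 3.2, gives conditions under which
$$\frac1n\sum_{i\le n}\|\pi_i\|\longrightarrow0\quad\text{a.s.} \tag{1.2}$$
For individual errors in the tails they use the bound
$$\|\pi_n\|=O(\varepsilon_n^\sharp),\qquad \varepsilon_n^\sharp=\max_{i\le n}\|\varepsilon_i\|. \tag{1.3}$$
Their Remark 4.2 calls this bound crude and identifies it as the source of restrictive conditions.

We determine how far (1.3) can be improved, and when the average in (1.2) can be removed, for noise with independent generalized Gaussian coordinates. As an illustration, take $d=2$, and let $f$ be $L$-Lipschitz with $\|f(x)\|\le r\|x\|+C$, $r<1$. If $p$ is proportional to $e^{-y_1^2-y_2^2}$ or to $e^{-y_1^4-y_2^4}$, we can achieve $\pi_n\to0$ almost surely for all $r$ and $L$. For the intermediate density
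$$p(y)\propto e^{-y_1^2-y_2^4},$$
this is possible if $Lr^2<1$ and impossible if $Lr^2>1$. Moreover, as $L\to\infty$, the best exponent of $\log n$ tends to the one given by (1.3). Under the hypotheses of [6], the crude bound therefore has the optimal exponent for this noise, whatever the predictor.

To our knowledge this threshold is new. Xie and Guo [12] found a critical Lipschitz constant for stabilization by feedback, but here there is no control and every process considered is geometrically ergodic. From [5, 11] we take the idea of hiding the value of $f$ at a place the process has not yet visited. Our task is to show that a stable smooth system can arrive far from all its earlier states.

Section 2 gives the assumptions and their consequences. Section 3 presents the predictor and the upper bound, and Section 4 the matching lower bound. The main proofs are in the appendices.

## 2 Model assumptions and properties

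Norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line and may depend on $f$, $p$ and other fixed parameters.

**Assumption [B1].** *The function $f$ belongs to $\mathcal F(r,L)$, where $0<r<1$ and $L>0$. This means that $f$ is $C^1$ and $L$-Lipschitz, and $\|f(x)\|\le r\|x\|+C_f$ for some $C_f$.*

The union of these classes is the class defined by [A1] and [A3] in [6]; see also Duflo [2].

**Assumption [B2].** *The noise is centred and $p=p(0)e^{-W}$, where $W$ is finite and convex. For some $1<a\le b$ and all large $\|y\|$,*
$$c\|y\|^a\le W(y)\le C\|y\|^b .$$

### 2.1 A special case of Assumption [B2]

**Assumption [B2bis].** *$W(y)=\sum_{i=1}^d|y_i|^{a_i}$, with $1<a=a_1\le\dots\le a_d=b$.*

These densities satisfy the noise conditions in [A2bis] and [A4] of [6]. If $X_0$ has an exponential moment, Corollary 3.2 of [6], with $v_n=(\log n)^{1/(2b)}$, gives (1.2). Also $\varepsilon_n^\sharp$ has almost sure order $(\log n)^{1/a}$.

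### 2.2 Stationarity and regeneration

Let $P$ be the transition kernel and $V(x)=1+\|x\|$. Fix $r'\in(r,1)$. Outside a large ball $D$ we have $PV\le r'V$. For $x\in D$ we have $P(x,\cdot)\ge\epsilon_0\nu$, where $\epsilon_0\in(0,1)$ and $\nu$ is uniform on the unit ball.

We use the standard splitting construction [8, Chapters 5 and 10]. After each visit to $D$, with probability $\epsilon_0$, the next state is drawn from $\nu$ and starts a new *tour*. Let $\tau\ge1$ be the first time at which this happens. After the initial segment $X_0,\dots,X_{\tau-1}$, the tours are i.i.d. Write $q(A)$ for the probability that a tour meets $A$.

**Proposition 2.1.** *Under [B1] and [B2], the chain has a unique invariant law $\mu$, with density $h$, and*
$$\mathbb P_x(\tau>t)\le C(1+\|x\|)e^{-ct}, \tag{2.1}$$
$$\nu\le C\mu,\qquad q(A)\le C\mu(A),\qquad \mu(A)\le Cq(A)\log\Big(2+\sup_{x\in A}\|x\|\Big), \tag{2.2}$$
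$$h(x)\ge ce^{-C\|x\|^b},\qquad \mu(\|x\|>t)+\sup_{x,n}\mathbb P_x(\|X_n\|>\|x\|+t)\le Ce^{-ct^a}. \tag{2.3}$$

*Proof.* Put $\tilde P=P-\epsilon_0\mathbf 1_D\otimes\nu$ and $M=2\sup_DPV/\epsilon_0$. On $D$,
$$\tilde P(V+M)\le(1-\epsilon_0/2)M .$$
Outside $D$,
$$\tilde P(V+M)\le\frac{r'+M}{1+M}(V+M).$$
Since $\mathbb P_x(\tau>t)=\tilde P^t1(x)$, this proves (2.1). It follows that $\mathbb E_x\tau\le C\log(2+\|x\|)$.

The invariant law is therefore
$$\mu(A)=\frac{1}{\mathbb E_\nu\tau}\,\mathbb E_\nu\sum_{t<\tau}\mathbf 1_A(X_t).$$
This gives (2.2), the last inequality by the strong Markov property at the first visit to $A$.

The bound on $h$ follows from $h(x)=\int p(x-f(z))\,\mu(dz)$ and $\nu\le C\mu$. Finally,
$$\|X_n\|\le r^n\|X_0\|+C+\sum_{k<n}r^k\|\varepsilon_{n-k}\|. \tag{2.4}$$
Jensen's inequality for $t\mapsto e^{ct^a}$ bounds the tail of the sum uniformly in $n$. Letting $n\to\infty$ gives the tail of $\mu$. ∎

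## 3 Properties of a nearest-neighbour predictor

Let $k_n=\lceil(\log n)^4\rceil$, and let $z_n$ be a point of $n^{-1}\mathbb Z^d$ closest to $X_n$. Let $\rho_n$ be the smallest positive multiple of $1/n$ such that
$$I_n=\{0\le i<n:\ \|X_i-z_n\|\le\rho_n\}$$
has at least $k_n$ elements. Define
$$\widehat g_n=\frac1{|I_n|}\sum_{i\in I_n}X_{i+1}. \tag{3.1}$$
For the finitely many $n$ at which this is undefined, put $\widehat g_n=0$. This predictor uses no knowledge of $r$, $L$ or $p$.

### 3.1 The exponent

For $L<1$, set $\gamma=1/a-1$. For $L\ge1$, set
$$\theta=\max\Big\{a-1,\frac{\log L}{\log(1/r)}\Big\},\qquad \gamma=\min(\gamma_1,\gamma_2),$$
where
$$\gamma_1=\theta\Big(\frac1a-\frac1b\Big)-\frac{a-1}a,\qquad \gamma_2=\frac1a-\frac1{1+\theta}.$$
If $a=b$, then $\gamma=1/a-1$ for all $r$ and $L$. If $a<b$, there are four regimes.

| Range of $L$ | Exponent $\gamma$ |
|---|---|
| $L<1$ | $-(a-1)/a$ |
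| $1\le L\le r^{1-a}$ | $-(a-1)/b$ |
| $r^{1-a}\le L\le r^{1-ab/(b-a)}$ | $\gamma_1$ |
| $L\ge r^{1-ab/(b-a)}$ | $\gamma_2$ |

### 3.2 Almost sure upper bound

**Theorem 3.1.** *Under [B1] and [B2], the predictor (3.1) satisfies, for every $\gamma'>\gamma$,*
$$\|\pi_n\|=o\big((\log n)^{\gamma'}\big)\quad\text{a.s.}$$

The proof is in Appendix B.

**Example 1.** For Gaussian noise with any invertible covariance matrix, $a=b=2$. The errors are at most $(\log n)^{-1/2+o(1)}$ for all $r$ and $L$, whereas (1.3) gives $(\log n)^{1/2}$.

**Example 2.** For $p(y)\propto e^{-y_1^2-y_2^4}$, the four exponents are
$$-\frac12,\qquad-\frac14,\qquad\frac{\theta-2}4,\qquad\frac12-\frac1{1+\theta}.$$
The regimes change at $L=1$, $L=r^{-1}$ and $L=r^{-3}$.

## 4 Limits on all predictors

### 4.1 Almost sure lower bound

**Theorem 4.1.** *Assume either [B2bis] with $L\ne1$, or [B2] with $a=b$. Fix the law of $X_0$ and $\gamma'<\gamma$. For every predictor, even one that knows $p$, $r$ and $L$, there is $f\in\mathcal F(r,L)$ such that*
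$$\limsup_{n\to\infty}\frac{\|\pi_n\|}{(\log n)^{\gamma'}}=\infty\quad\text{a.s.}$$

The proof is in Appendix C. Its mechanism, for $a<b$ and $L>1$, is as follows.

By time $e^{Z^a}$, the first noise coordinate has produced values of order $Z$, while the last has only reached order $Z^{a/b}$. We let an excursion of the first coordinate to level $Z$ send the last coordinate close to an unstable equilibrium at a height $H$ slightly above $Z^{a/b}$.

The condition $\|f(x)\|\le r\|x\|+C_f$ allows this equilibrium to persist while the first coordinate is much larger than $H$. That lasts for about $K=\log(Z/H)/\log(1/r)$ steps. A new record of the first coordinate exceeds the previous one by about $Z^{1-a}$, and the instability multiplies this gap by $L^K$. This gives $\gamma_1$. The exponent $\gamma_2$ comes from raising $H$, and the exponent $-(a-1)/b$ from prolonging the excursion by further moderate shocks.

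### 4.2 The critical constant and the crude bound

**Corollary 4.2.** *Assume [B2bis] with $a<b$, and put*
$$L_c=r^{-b(a-1)/(b-a)}.$$
*If $L<L_c$, the predictor (3.1) satisfies $\pi_n\to0$ a.s. for every $f\in\mathcal F(r,L)$. If $L>L_c$, then for every predictor there is $f\in\mathcal F(r,L)$ with $\limsup\|\pi_n\|=\infty$ a.s.*

*Proof.* The exponent $\gamma$ has the sign of $L-L_c$, and $L_c>1$. Apply Theorems 3.1 and 4.1 with $\gamma'=0$. ∎

**Corollary 4.3.** *Assume [B2bis] with $a<b$, and fix $r,\delta\in(0,1)$. For every predictor there is $f$ satisfying [A1] of [6] with $r_f=r$, and [A3] of [6], such that*
$$\limsup_{n\to\infty}\frac{\|\pi_n\|}{(\varepsilon_n^\sharp)^{1-\delta}}=\infty\quad\text{a.s.}$$

*Proof.* We have $\varepsilon_n^\sharp=O((\log n)^{1/a})$ a.s., and $\gamma\to1/a$ as $L\to\infty$. Apply Theorem 4.1 with $L$ large. ∎

**Example 1 (continued).** The Gaussian exponent $-1/2$ is optimal on every class $\mathcal F(r,L)$.

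**Example 2 (continued).** Here $L_c=r^{-2}$. Making one coordinate of a Gaussian noise lighter-tailed can thus destroy almost sure predictability. The optimal exponent also jumps from $-1/2$ to $-1/4$ as $L$ crosses $1$.

## 5 Conclusion

Under [B2bis] and for $L\ne1$, the best almost sure rate of the individual prediction errors has exponent $\gamma$. When the tail exponents differ, the assumptions of [6] do not allow the average in (1.2) to be removed, or the exponent in (1.3) to be lowered, by any choice of predictor.

We have not determined the factors $(\log n)^{o(1)}$, nor whether the errors can vanish at $L=L_c$. For $L=1$ and $a<b$, our proofs only place the optimal exponent between $-(a-1)/a$ and $-(a-1)/b$.

## Appendix A

This appendix contains two lemmas for the lower bound. We use Prékopa's results [10] that marginals, convolutions and survival functions of log-concave densities are log-concave.

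**Lemma A.1.** *Let $U$ have a log-concave law on $\mathbb R$, with $e^{-C_0t^a}\le\mathbb P(U>t)\le e^{-c_0t^a}$ for $t\ge C_0$. For large $t$ and $0\le s\le t$,*
$$e^{-Cst^{a-1}}\le\frac{\mathbb P(U>t+s)}{\mathbb P(U>t)}\le e^{-cst^{a-1}}.$$
*The constants depend only on $a,c_0,C_0$.*

*Proof.* The function $\Psi(t)=-\log\mathbb P(U>t)$ is convex. Its slope on $[t,t+s]$ therefore lies between $(\Psi(t)-\Psi(0))/t$ and $(\Psi(2t)-\Psi(t))/t$. ∎

The lemma applies to the first noise coordinate under [B2] with $a=b$. Under [B2bis], it applies uniformly to linear combinations of independent noise coordinates, provided that the absolute coefficients have bounded sum and some first coordinate has a coefficient bounded below. The upper tail bound follows from Jensen's inequality, and the lower one from symmetry.

For the second lemma, write $u=x_1$ and $v=x_d$, and let $s(x)$ be one of these two coordinates. Let $Z_m\to\infty$, and let $H_m$ and $w_m=Z_m^\alpha$ satisfy $w_m\le H_m$ and $H_{m+1}\ge13H_m$, with $w_m\le Z_m$. We omit the index $m$ when working at one scale.

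Fix a $C^1$ function $\varphi$ with values in $[0,1]$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. For $0<\eta<1$ and $1\le j\le10H/w+1$, put
$$\phi_{m,j}(x)=\eta w\,\varphi\Big(\frac{s(x)-H}{w}-j\Big)\,\varphi\Big(\frac u{2Z^2}\Big).$$
These functions vanish unless $H<s(x)<13H$ and $|u|<2Z^2$. At most two are nonzero at any point. For a base function $f_0$, define
$$f_\omega=f_0+\mathbf e_d\sum_{m,j}\omega_{m,j}\phi_{m,j},\qquad\omega_{m,j}\in[0,1], \tag{A.1}$$
where $\mathbf e_i$ is the $i$th basis vector. The added term is $C^1$, has norm at most $2\eta\|x\|$, and has Lipschitz constant at most $C\eta$, with $C$ depending only on $\varphi$.

Let $T_m$ be the first time $n$ such that
$$e^{Z^a/\log Z}\le n\le e^{Z^a\log Z},\qquad |u_n|\le Z^2,$$
and
$$\max\{H,s(X_0),\dots,s(X_{n-1})\}+2w\le s(X_n)\le11H. \tag{A.2}$$
Put $T_m=\infty$ if there is no such time.

**Lemma A.2.** *Suppose that $\mathbb P_{f_\omega}(T_m<\infty)\to1$ for every $\omega$. Then for every predictor and every $\gamma'<\alpha/a$, there is $\omega$ such that $\limsup\|\pi_n\|/(\log n)^{\gamma'}=\infty$ a.s. under $f_\omega$.*

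*Proof.* Take the $\omega_{m,j}$ independent and uniform on $[0,1]$. On $\{T_m=n\}$, let $j$ be an integer nearest to $(s(X_n)-H)/w$, chosen by a fixed rule. By (A.2),
$$\phi_{m,j}(X_n)=\eta w,\qquad\phi_{m,j}(X_i)=0\quad(i<n).$$
Hence the event that $T_m=n$ and this index equals $j$ does not depend on $\omega_{m,j}$. On that event, neither does the path up to time $n$.

Conditionally on all other variables, the last coordinate of $\pi_n$ is thus uniform on an interval of length $\eta w$. Summing over $n$ and $j$ gives
$$\mathbb P\big(T_m<\infty,\ \|\pi_{T_m}\|\le w/\log Z\big)\le\frac2{\eta\log Z}.$$
So the event $\{T_m<\infty,\ \|\pi_{T_m}\|>w/\log Z\}$ has probability tending to one. It therefore occurs for infinitely many $m$ almost surely. On this event,
$$\frac{\|\pi_{T_m}\|}{(\log T_m)^{\gamma'}}\ge\frac{Z^{\alpha-a\gamma'}}{(\log Z)^{1+|\gamma'|}}\longrightarrow\infty .$$
Fubini's theorem gives the conclusion for almost every $\omega$. ∎

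## Appendix B

This appendix proves Theorem 3.1. We may condition on $X_0$. Fix
$$0<\delta<1-1/a .$$
For an integer $\ell$, put
$$\rho=\ell^{\gamma+\delta},\qquad K=\lceil(\log\ell)^2\rceil .$$
Since $1/a-1\le\gamma<1/a$, we have $\ell^{-1}\le\rho$ and $K\rho=o(\ell)$. For a set $Q$, let $Q^+$ be the set of points within distance $5K\rho$ of $Q$.

**Lemma B.1.** *For all large $\ell$, every Borel set $Q$ with $\mu(Q)\ge e^{-3\ell}$ satisfies*
$$\mu(Q^+)\ge\min\big\{e^{-\ell/4},\ e^{(\log\ell)^2}\mu(Q)\big\}.$$

*Proof.* In the stationary chain, $X_0$ is a function of the independent variables $X_{-K},\varepsilon_{-K+1},\dots,\varepsilon_0$. Let $G$ be the event that all of them have norm at most $A\ell^{1/a}$. By (2.3) and [B2], for a large constant $A$,
$$\mathbb P(G,\ X_0\in Q)\ge\mu(Q)/2 .$$

Put $L_*=1$ if $L<1$, and $L_*=r^{-\theta}$ otherwise. In both cases $L_*\ge\max(L,1)$. Call an index $0\le k<K$ *steep* if
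$$\|\varepsilon_{-k}\|\ge2\rho\qquad\text{and}\qquad\rho L_*^{-k}\frac{W(\varepsilon_{-k})}{\|\varepsilon_{-k}\|}\ge(\log\ell)^3 .$$

*Case 1: every outcome in $G\cap\{X_0\in Q\}$ has a steep index.* Then for some fixed $k$,
$$\mathbb P(X_0\in Q,\ k\text{ is steep})\ge\mu(Q)/(2K).$$
Keep the other variables fixed and apply to $\varepsilon_{-k}$ the map
$$S(y)=y-\rho L_*^{-k}\,y/\|y\|,\qquad\|y\|\ge2\rho .$$
This map is injective, has Jacobian at least $2^{1-d}$, and moves $X_0$ by at most $\rho$. Since $W$ is convex and $W(0)=0$,
$$W(S(y))\le W(y)-\rho L_*^{-k}W(y)/\|y\| .$$
A change of variables gives $\mu(Q^+)\ge2^{-d}K^{-1}e^{(\log\ell)^3}\mu(Q)$, which suffices.

In the remaining cases, some outcome in $G$ ends at a point $x\in Q$ and has no steep index. Denote its noise values by $y_k$, $0\le k<K$. We show that $\mu(Q^+)\ge e^{-o(\ell)}$.

*Case 2: $L<1$.* Here $\rho=\ell^{1/a-1+\delta}\le1$. When $W(y)$ is large, $W(y)/\|y\|\ge cW(y)^{1-1/a}$. The absence of a steep index therefore gives $W(y_k)\le\ell^{1-\delta}$ for every $k$.

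Consider the event that $\|X_{-K}\|\le1$ and each $\varepsilon_{-k}$ is within $\ell^{-3}$ of $(1-\ell^{-3})y_k$. By convexity, $W\le\ell^{1-\delta}+C$ on each of these balls. The event thus has probability at least
$$c\big(c\,\ell^{-3d}e^{-\ell^{1-\delta}}\big)^K=e^{-o(\ell)}.$$
On it, $\|X_0-x\|\le C\ell^{1/a}(L^K+K\ell^{-3})\le\rho$, so $X_0\in Q^+$.

*Case 3: $L\ge1$.* Put $t=\|x\|/(2K)$, and suppose that
$$t\ge\max\{2\rho,\ \ell^{1/b}/K^2\}. \tag{B.1}$$
By (2.4), some $k<K$ satisfies $r^k\|y_k\|\ge t$. Then $\|y_k\|\ge2\rho$ and $L_*^{-k}\ge(t/\|y_k\|)^\theta$. Since $\theta\ge a-1$ and $\|y_k\|\le A\ell^{1/a}$,
$$\rho L_*^{-k}\frac{W(y_k)}{\|y_k\|}\ge c\rho\,t^\theta\|y_k\|^{a-1-\theta}\ge c\rho\,t^\theta\ell^{1-(1+\theta)/a}.$$
If $\gamma=\gamma_1$, use $t\ge\ell^{1/b}/K^2$: the right side is at least $c\ell^\delta K^{-2\theta}$. If $\gamma=\gamma_2$, use $t\ge\rho$: it is at least $c\ell^{\delta(1+\theta)}$. Either way $k$ is steep, which is a contradiction.

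So (B.1) fails, and $\|x\|\le4K\rho$ or $\|x\|\le2\ell^{1/b}/K$. In the first case $Q^+$ contains the ball of radius $1/\ell$ about $0$. In the second it contains the ball of that radius about $x$. By (2.3), the ball has mass $e^{-o(\ell)}$. ∎

### Proof of Theorem 3.1

**The radius.** Consider times $e^{\ell-1}<n\le e^\ell$, so that $k_n\le\ell^4$. By (2.3) and Borel–Cantelli, almost surely $\|X_i\|\le\ell$ for all $i\le e^\ell$ once $\ell$ is large.

Cover the ball of radius $\ell$ by $O(\ell^{2d})$ cubes $Q$ of side $1/\ell$. By Lemma B.1, each cube is of one of three types, which we treat using (2.2).

1. $\mu(Q)<e^{-3\ell}$. The probability that one of the first $e^\ell$ tours meets $Q$ is at most $Ce^{-2\ell}$.
2. $\mu(Q^+)\ge e^{-\ell/4}$. Then $q(Q^+)\ge e^{-\ell/3}$. By Chebyshev's inequality, at least $\ell^4$ of the first $e^{\ell/2}$ tours meet $Q^+$, except with probability $Ce^{-\ell/6}$.
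3. $\mu(Q^+)\ge e^{(\log\ell)^2}\mu(Q)$. The probability that one of the first $\ell^4$ tours meeting $Q^+$ also meets $Q$ is at most
$$\ell^4q(Q)/q(Q^+)\le C\ell^4(\log\ell)\,e^{-(\log\ell)^2}.$$

These exceptional probabilities are summable over the cubes and over $\ell$. By the strong law of large numbers, the initial segment and the first $e^{\ell/2}$ tours are complete by time $e^{\ell-1}$ for all large $\ell$.

Hence, almost surely for large $n$, the cube $Q$ containing $X_n$ has at least $\ell^4$ earlier observations in $Q^+$. It follows that
$$\rho_n=O(K\rho)=O\big((\log n)^{\gamma+2\delta}\big). \tag{B.2}$$

**The noise average.** For a fixed ball, the noise variables following its successive visits are i.i.d. with density $p$. By Bernstein's inequality, the mean of the first $j\ge k_n$ of them exceeds $1/\log n$ in norm with probability at most $Ce^{-c(\log n)^2}$.

Eventually $\|z_n\|\le2n$ and $\rho_n\le4n$. There are polynomially many choices of the ball and of $j\le n$, so Borel–Cantelli applies. Almost surely for large $n$,
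$$\|\pi_n\|\le L(\rho_n+\sqrt d/n)+1/\log n .$$
Since $\gamma>-1$ and $\delta$ can be arbitrarily small, (B.2) proves the theorem. ∎

## Appendix C

This appendix proves Theorem 4.1 by checking the hypothesis of Lemma A.2. By dominated convergence, it suffices to check it for each fixed value of $X_0$. Write $\xi_t$ and $\zeta_t$ for the first and last coordinates of $\varepsilon_t$. Limits are taken as $m\to\infty$.

### The case $L<1$ or $a=b$

Here $\gamma=1/a-1$. Choose $a\gamma'<\alpha<1-a$. In (A.1), take $f_0=0$, $s=u$ and $H_m=Z_m=13^m$. For small $\eta$, we have $f_\omega\in\mathcal F(r,L)$ and $\|f_\omega\|\le1$.

Let $T$ be the first time that $u_t>Z$. At each step before $T$, the conditional probability of crossing lies between $e^{-CZ^a}$ and $e^{-cZ^a}$. So $T$ lies in the time window of Lemma A.2 with probability tending to one.

Given $T$ and the preceding path, $u_T$ has the law of $z+\xi_1$ conditioned to exceed $Z$, for some $|z|\le1$. Since $wZ^{a-1}\to0$, Lemma A.1 shows that $Z+2w\le u_T\le2Z$ with probability tending to one. Thus $\mathbb P(T_m<\infty)\to1$.

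This argument holds for every $L>0$, and so also gives the lower bound at $L=1$ stated in Section 5.

### The case $L>1$ and $a<b$

**Step 1. Parameters.** Choose $0<r_0<r$, $1<L_0<L$ and $a/b<\beta<1$. Put $\theta_0=\log L_0/\log(1/r_0)$. Choose $\alpha<\beta$ satisfying one of
$$\text{(i)}\quad\alpha<\theta_0(1-\beta)+1-a,\qquad\qquad\text{(ii)}\quad\alpha<-\beta(a-1).$$

These choices can be made with $\alpha>a\gamma'$. If $L\le r^{1-a}$, use (ii) with $\beta$ close to $a/b$. Otherwise use (i) with $\theta_0$ close to $\theta$. Indeed, the decreasing function $\beta\mapsto\theta(1-\beta)+1-a$ equals $a\gamma_1$ at $\beta=a/b$ and has fixed point $a\gamma_2$. Hence
$$\sup_{a/b<\beta<1}\min\{\beta,\ \theta(1-\beta)+1-a\}=a\gamma .$$

At scale $Z=Z_m$, put
$$R=Z^\beta,\qquad H=\eta R,\qquad B=Z^{a/b}\log Z,\qquad w=Z^\alpha .$$
Then $B=o(H)$, $w=o(H)$ and $R=o(Z)$. After $\eta$ is fixed below, take $Z_1$ large and let $Z_m$ grow so fast that
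$$R_{m+1}>4Z_m^2,\qquad \min(B_{m+1},H_{m+1})\ge13H_m . \tag{C.1}$$

**Step 2. The functions.** Take a nondecreasing $C^1$ function $\sigma$ with
$$0\le\sigma(z)\le\min(z^+,5),\qquad\sigma(z)=z\ \text{ on }[1/2,4],\qquad\sigma'\le1+\eta .$$
Write $\sigma_H(z)=H\sigma(z/H)$. Take a $C^1$ cutoff $\chi_m$ with values in $[0,1]$, equal to $1$ on $[R,Z^2]$ and to $0$ outside $[R/2,2Z^2]$, with $|\chi_m'|\le4/R$. Define
$$G_m(u,v)=\chi_m(u)\Big\{\sigma_H\big(H+L_0(v-H)\big)+\sigma_H\big(H+\eta(u-Z)\big)\Big\},$$
$$f_0(x)=r_0u\,\mathbf e_1+\mathbf e_d\sum_mG_m(u,v).$$
The first term in braces creates the unstable equilibrium at $v=H$. The second vanishes unless $u>Z-R$. Define $f_\omega$ by (A.1) with $s=v$.

The $G_m$ have disjoint supports, and
$$0\le G_m\le\min(10H,\,20\eta|u|),\qquad|\partial_vG_m|\le(1+\eta)L_0,\qquad|\partial_uG_m|\le42\eta .$$
For small $\eta$, every $f_\omega$ therefore belongs to $\mathcal F(r,L)$.

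Fix $\omega$. All terms in the last coordinate of $f_\omega$ are nonnegative, and (C.1) has two further consequences:

- Terms from scales below $m$ have sum at most $B$, and vanish when $u\ge R/2$.
- Terms from scales above $m$ vanish when $|u|\le Z^2$ and $v\le11H$.

The first coordinate is the autonomous linear process $u_t=r_0u_{t-1}+\xi_t$.

**Step 3. A linear comparison.** In case (i), put
$$K=\Big\lfloor\frac{\log(Z/2R)}{\log(1/r_0)}\Big\rfloor ,$$
and in case (ii), put $K=\lceil a\log Z/\log L_0\rceil$. In both cases $K=O(\log Z)$. For the stationary chain, define
$$Y_i^{(n)}=\eta(u_n-Z)+\sum_{j=1}^iL_0^{1-j}\zeta_{n+j},$$
and set
$$\Phi(y)=\mathbb P\big(Y_K^{(0)}>y\big),\qquad y_0=HL_0^{1-K},\qquad\bar F(t)=\mathbb P(u_0>t).$$

Lemma A.1 applies to $u_0$ and to $Y_K^{(0)}+\eta Z$. Since $y_0\le H=o(Z)$,
$$e^{-CZ^a}\le\Phi(y_0)\le\Phi(-y_0)\le e^{-cZ^a},\qquad\Phi(-y_0)\le e^{Cy_0Z^{a-1}}\Phi(y_0). \tag{C.2}$$
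By symmetry of the $\zeta_t$,
$$\bar F(Z)\le2\Phi(0),\qquad\mathbb P\big(Y_i^{(n)}>0\big)\le2\Phi(0)\quad(i\le K). \tag{C.3}$$

Let $q_1=q(\{v>H\})$ and $q_2=q(\{v>2H\})$. The next two steps compare these probabilities.

**Step 4. Upper bound on $q_1$.** We claim that
$$q_1\le Z^C\,\Phi(-y_0). \tag{C.4}$$
Put $J=\lceil Z^{a+1}\rceil$. By (2.1) and $\nu\le C\mu$,
$$q_1\le Ce^{-cJ}+C\,\mathbb P_\mu\big(\|X_0\|\le1,\ v_t>H\text{ for some }t\le J\big).$$
The first term is $o(\Phi(0))$. So is the probability that $|\zeta_t|>B$ or $|u_t|>Z^2$ for some $t\le J$, because $B^b=Z^a(\log Z)^b$.

Call a time $n$ a *trigger* if $u_n>Z-R$. Fix $\kappa\in(0,1)$ with $r_0(1+\kappa)<1$. If $n<n'$ are both triggers, then either $u_n>(1+\kappa)Z$ or $u_{n'}-r_0^{n'-n}u_n>cZ$. The last variable is independent of $u_n$. By Lemma A.1 and $R=o(Z)$, the probability that both times are triggers is at most
$$\bar F((1+\kappa)Z)+\bar F(Z-R)e^{-cZ^a}\le e^{-c'Z^a}\bar F(Z).$$
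By (C.3), the probability of two triggers in $[0,J]$ is also $o(\Phi(0))$.

Exclude these events, assume $\|X_0\|\le1$, and let $t\le J$ be the first time that $v_t>H$. Before time $t$, the functions $\phi_{m,j}$ and all terms from higher scales vanish along the path. If $i<t$ is not a trigger, then
$$v_{i+1}\le\max\{B,\ H+L_0(v_i-H)\}+\zeta_{i+1}. \tag{C.5}$$
In particular, $v_i\le2B$ then implies $v_{i+1}\le2B$.

There must therefore be a trigger $n<t$. It is unique, $v_n\le2B$, and $v_i>2B$ for $n<i\le t$. At the trigger,
$$v_{n+1}\le H+\eta(u_n-Z)+\zeta_{n+1}.$$
At later times before $t$, the maximum in (C.5) must be its second entry. By induction,
$$v_{n+i}-H\le L_0^{i-1}Y_i^{(n)},\qquad1\le i\le t-n .$$
If $t-n\le K$, this gives $Y^{(n)}_{t-n}>0$. Otherwise $v_{n+K}>0$ gives $Y_K^{(n)}>-y_0$. A union bound over $n$ and $i\le K$, together with (C.3), proves (C.4).

**Step 5. Lower bound on $q_2$.** Consider the stationary chain and the event
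$$E=\big\{Y_K^{(0)}>y_0,\ \ u_0\le Z^2/2,\ \ |\zeta_j|\le B\text{ for }1\le j\le K\big\}.$$
By (C.2), $\mathbb P(E)\ge\Phi(y_0)/2$ for large $m$. On $E$ we have $u_0\ge Z/2$.

Let $E'$ be the event that $\xi_1,\dots,\xi_K$ all lie in $[0,1]$ in case (i), or all lie in $[R,2R]$ in case (ii). It is independent of $E$, and $\mathbb P(E')\ge e^{-\Lambda_0}$, where
$$\Lambda_0=C\log Z\ \text{ in case (i)},\qquad\Lambda_0=CR^a\log Z\ \text{ in case (ii)}.$$
On $E\cap E'$ we have $u_j\in[R,Z^2]$, and thus $\chi_m(u_j)=1$, for $0\le j<K$.

Put $D_j=L_0^{j-1}Y_j^{(0)}$. Then $D_{j+1}=L_0D_j+\zeta_{j+1}$ and $D_K>H$. Backward induction gives $D_j\ge-B/(L_0-1)$ for $1\le j\le K$. We claim that
$$v_j\ge H+\min(D_j,2H),\qquad1\le j\le K. \tag{C.6}$$
Note that $\sigma_H(z)\ge\min(z,4H)$ for $z\ge H/2$, and recall that $B=o(H)$. For $j=1$, the claim follows from $v_1\ge\sigma_H(H+D_1-\zeta_1)+\zeta_1$. For the induction step,
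$$v_{j+1}\ge\min\{H+L_0D_j,\ H+2L_0H,\ 4H\}+\zeta_{j+1}\ge H+\min(D_{j+1},2H).$$

By (C.6), $v_K>2H$. Hence
$$\mu(v>2H)\ge\tfrac12\Phi(y_0)e^{-\Lambda_0}\ge e^{-CZ^a}.$$
The set $\{\|x\|>Z^2\}$ has negligible mass in comparison, by (2.3). Thus (2.2) gives
$$q_2\ge c\,\Phi(y_0)e^{-\Lambda_0}/\log Z. \tag{C.7}$$

Combining (C.2), (C.4) and (C.7), we obtain $e^{-CZ^a}\le q_2\le q_1\le e^{-cZ^a}$ and
$$\Lambda:=\log(q_1/q_2)\le C\big(\Lambda_0+y_0Z^{a-1}\big).$$
In case (i), $L_0^{-K}\le CZ^{-\theta_0(1-\beta)}$, so
$$w\Lambda/H\le CZ^{\alpha-\beta}\log Z+CZ^{\alpha+a-1-\theta_0(1-\beta)}.$$
In case (ii), $y_0Z^{a-1}\le C$, so $w\Lambda/H\le CZ^{\alpha+\beta(a-1)}\log Z$. By Step 1, in both cases
$$w\Lambda/H\le Z^{-c}. \tag{C.8}$$

**Step 6. A large jump of the record.** Put $N=\lceil(\log Z)^2\rceil$ and $\Delta=2wN=o(H)$. Place $\lfloor H/\Delta\rfloor$ consecutive intervals of length $\Delta$ in $[H,2H]$. By (C.8), one of them, say $[z,z+\Delta]$, satisfies
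$$\log\frac{q(\{v>z\})}{q(\{v>z+\Delta\})}\le\frac{2\Lambda\Delta}H\longrightarrow0. \tag{C.9}$$

Let $T$ be the first time that $v_t>z$, for the chain started at the given $X_0$. Each of the following holds with probability tending to one.

- The initial segment stays below height $H$, since it is almost surely finite.
- The tour containing $T$ exceeds height $z+\Delta$, by (C.9).
- $e^{Z^a/\log Z}\le T\le e^{Z^a\log Z}-N$. Indeed, the index of that tour is geometric with parameter between $q_2$ and $q_1$, and tour lengths are at least one and have finite mean.
- $\|X_t\|\le Z^2$ and $|\zeta_t|\le B$ for all $t\le e^{Z^a\log Z}$, by (2.3) and $b>1$. By induction, $v_t\le10H+2w+2B\le11H$ throughout this period.
- The tour containing $T$ ends by time $T+N-1$, by (2.1) and the strong Markov property at $T$.

On the intersection of these events, $\max\{z,v_0,\dots,v_t\}$ increases by more than $2wN$ over the $N$ times $T,\dots,T+N-1$. At one of these times it increases by at least $2w$, and (A.2) holds there.

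Thus $\mathbb P_{f_\omega}(T_m<\infty)\to1$ for every $\omega$. Since $\gamma'<\alpha/a$, Lemma A.2 completes the proof of Theorem 4.1. ∎
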